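# On the Number of Widths Needed by a Fault Tolerant RBF Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node fault injection is known to drive an RBF network to its most fault tolerant weights, but this does not say how small the resulting error can be. In this paper, Gaussian networks on $[0,1]^d$ are considered under independent node faults of a fixed rate. The number of nodes needed to reach mean square error $\varepsilon$ on targets of smoothness $s$, using at most $L$ distinct widths, is determined up to constants independent of $\varepsilon$ and $L$. For fixed $L$ and $r=2s/d$, its order is
$$\varepsilon^{-1-1/(r+r^2+\cdots+r^L)}\,\log^{-d/2}(1/\varepsilon).$$
Thus every additional width saves a power of $1/\varepsilon$. For $r\ne1$, exactly $\log\log(1/\varepsilon)/|\log r|+O(1)$ widths are needed to come within a constant factor of the smallest network. For fixed $L$, fault injection training of suitably placed nodes attains the bound from a number of noisy samples of optimal order.

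## 1 Introduction

A neural network can be protected against node faults by replicating nodes [13], by injecting faults during training [15], or by adding a regularizer [7]. Sum, Leung and Ho [17] connected the last two methods for Gaussian RBF networks with a common width. They proved that on-line fault injection, with or without weight decay, converges almost surely, and they identified its objective function. Finer asymptotics of such recursions, now called dropout, are given in [8].

Much less is known about the error of the limit. The common width of a faulty RBF network has been tuned by estimating its prediction error [20], and networks with random faults are universal approximators [9]. The closest quantitative work known to us is by Yao [22], on deep ReLU networks with edge faults and uniform error. Written in terms of squared error, the network size found there is $\varepsilon^{-\max(1,1/r)}$ up to logarithms, for bounded or logarithmic depth. That construction uses about $\log(1/\varepsilon)$ scales, and rests on the observation that small corrections need few copies. The effect of limiting the number of scales is not determined.

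For fault-free Gaussian networks, one width gives universal approximation [11] and nearly optimal statistical rates [2]. Rates with unrestricted widths are found in [1, 4, 5], and the two models are compared in [6]. These works do not give rates for a prescribed number of widths.

In this paper, it is shown that under node faults the number of widths governs the size of the network. We prove a lower bound valid for all centers, widths and weights, and a construction that matches it for every $L$, including the logarithmic factors. For example, if $s=d$, the node counts for one, two and three widths are $\varepsilon^{-3/2}$, $\varepsilon^{-7/6}$ and $\varepsilon^{-15/14}$, each times $\log^{-d/2}(1/\varepsilon)$. The first of these is the limit of the model in [17], whatever training rule is used.

The model is defined in the next section. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

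## 2 RBF networks with node faults

Let $X=[0,1]^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(X)$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$. For $s>0$, the class $\mathcal F_s$ consists of the restrictions to $X$ of real functions $F$ whose unitary Fourier transform satisfies
$$\int_{|\xi|\ge\omega}|\hat F(\xi)|^2d\xi\le(1+\omega)^{-2s}\qquad\text{for all }\omega\ge0.\tag{1}$$
This is a ball of the Besov space $B^s_{2,\infty}$. It contains a Sobolev ball and a Hölder ball of order $s$.

For a small constant $a=a(s,d)>0$, it also contains the Weierstrass function
$$f_*(x)=a\sum_{\omega\in\mathbb D}\omega^{-s}\cos(8\pi\omega x_1),\qquad \mathbb D=\{1,2,4,\dots\}.\tag{2}$$
To check (1) at a radius $\rho\ge1$, multiply the series by a smooth compactly supported function equal to one on $X$. The terms with $8\pi\omega\ge\rho/2$ have total norm $O(\rho^{-s})$. The transform of each other term has norm $O(\omega^{-s}\rho^{-s})$ on $|\xi|\ge\rho$.

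### 2.1 Multinode fault error

A network has $M$ nodes
$$\phi_i(x)=\exp(-|x-c_i|^2/h_i^2),\qquad c_i\in\mathbb R^d,\quad h_i>0,$$
and a weight vector $\theta\in\mathbb R^M$. It is an *$L$-width network* if the $h_i$ take at most $L$ values.

Under faults, $\phi_i$ becomes $\tilde\phi_i=(1-\beta_i)\phi_i$, where the $\beta_i\in\{0,1\}$ are independent and $P(\beta_i=1)=p\in(0,1)$. With $q=1-p$, the mean square error of the faulty network is
$$\mathcal E_f(\theta)=E_\beta\|f-\tilde\phi^\top\theta\|^2=\|f-q\phi^\top\theta\|^2+pq\sum_i\theta_i^2\|\phi_i\|^2.\tag{3}$$
Let $M_L(\varepsilon)$ be the least $M$ such that every $f\in\mathcal F_s$ has an $L$-width network with at most $M$ nodes and $\mathcal E_f(\theta)\le\varepsilon$. Put $M_\infty(\varepsilon)=\min_LM_L(\varepsilon)$.

### 2.2 Multinode fault injection training

The data set is $\mathcal D=\{(x_k,y_k)\}_{k=1}^N$ with $y_k=f(x_k)+e_k$. The $x_k$ are uniform on $X$, the $e_k$ are $\mathcal N(0,S_e)$, and all are independent. At each step, a pair $(x_t,y_t)$ is drawn uniformly from $\mathcal D$, fresh faults are injected, and
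$$\theta(t+1)=\theta(t)+\mu_t\big\{(y_t-\tilde\phi(x_t)^\top\theta(t))\tilde\phi(x_t)-\lambda\theta(t)\big\}.\tag{4}$$
Here $\lambda\ge0$ is the weight decay constant, $\mu_t\ge0$, $\sum\mu_t=\infty$ and $\sum\mu_t^2<\infty$.

## 3 Main Results

We start from the known convergence theorem. Define
$$A(x)=E_\beta\,\tilde\phi(x)\tilde\phi(x)^\top=q^2\phi(x)\phi(x)^\top+pq\,\mathrm{diag}(\phi_i(x)^2),$$
and let $\hat\Sigma=\frac1N\sum_kA(x_k)$ and $Y=\frac1N\sum_ky_k\phi(x_k)$.

**Theorem 1 (Sum, Leung and Ho [17]).** *Given the nodes and the data, the iterates (4) converge with probability one to $\theta^*=q(\hat\Sigma+\lambda I)^{-1}Y$.*

The theorem is stated in [17] for a common width. Its proof by the Gladyshev Theorem [3] applies equally here, since $\hat\Sigma$ is positive definite and the update direction is one of finitely many affine functions of $\theta$.

Throughout the rest of the paper,
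$$r=\frac{2s}d,\qquad R_L=r+\cdots+r^L,\qquad T=\log\frac1\varepsilon,\qquad \tau=\frac{\min(1,r^L)\,T}{R_L},$$
and
$$\Psi_L(\varepsilon)=\frac{\varepsilon^{-1-1/R_L}}{(1+\tau)^{d/2}}\times\begin{cases}1,&r\ne1,\\ \min(L,T)^2,&r=1.\end{cases}\tag{5}$$

### 3.1 Lower bound

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $s$ and $d$, such that for all $L\ge1$, $p\in(0,1)$ and $\varepsilon\le\varepsilon_0$, every $L$-width network with $\mathcal E_{f_*}(\theta)\le\varepsilon$ has*
$$M\ge c\,\frac pq\,\Psi_L(\varepsilon).$$

The same target serves for all $L$ and $\varepsilon$. The weights are unrestricted, and the centers may lie outside $X$.

### 3.2 Matching construction

**Theorem 3.** *There is $C=C(s,d)$ with the following property. For all $L\ge1$, $p\in(0,1)$ and $\varepsilon\le1/e$, there is a random choice of at most $C\Psi_L(\varepsilon)/q$ nodes with at most $L$ widths, not depending on $f$, such that $E\min_\theta\mathcal E_f(\theta)\le\varepsilon$ for every $f\in\mathcal F_s$.*

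**Corollary 1.** *Fix $s,d,p$. For small $\varepsilon$, $M_L(\varepsilon)\asymp\Psi_L(\varepsilon)$ uniformly in $L$. Moreover, fix a sufficiently large constant $\Lambda$, and let $L^*$ be the least $L$ with $M_L(\varepsilon)\le\Lambda M_\infty(\varepsilon)$. Then, as $\varepsilon\to0$:*

| Smoothness | Order of $M_\infty(\varepsilon)$ | $L^*$ |
|---|---|---|
| $s>d/2$ | $\varepsilon^{-1}$ | $\log T/\log r+O(1)$ |
| $s=d/2$ | $\varepsilon^{-1}T^2$ | $\Theta(T)$ |
| $s<d/2$ | $\varepsilon^{-1/r}$ | $\log T/\log(1/r)+O(1)$ |

For comparison, without faults a single width already gives the classical count $O(\varepsilon^{-1/r})$ (cf. [10]). Indeed, the nodes of width one centered on $\frac12\{0,\dots,n\}^d$ span the functions $e^{-|x|^2}P(e^{x_1},\dots,e^{x_d})$, where $P$ has degree at most $n$ in each variable. Jackson's theorem then gives squared error $O(n^{-2s})$.

### 3.3 Fault injection training

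**Theorem 4.** *Fix $s,d,L,p,S_e$ and $\delta\in(0,1)$. There are $C,\varepsilon_0>0$ such that, for each $\varepsilon\le\varepsilon_0$, some random choice of at most $C\Psi_L(\varepsilon)$ nodes with at most $L$ widths has the following property. For every $f\in\mathcal F_s$, every $N\ge C\varepsilon^{-1-1/r}$, and every $\lambda\in[0,\min_i\|\phi_i\|^2]$ chosen independently of the data, the limit of (4) satisfies $\mathcal E_f(\theta^*)\le\varepsilon$ with probability at least $1-\delta$ over the nodes and the data.*

When $S_e>0$, the minimax squared error on a Hölder ball of order $s$ has order $N^{-2s/(2s+d)}$, even without faults [16]. Hence both the node count and the sample size in Theorem 4 have optimal order. It was suspected in [17] that fault injection with weight decay can combine generalization with fault tolerance. Theorem 4 confirms this at the level of rates for small $\lambda$, and shows that $\lambda=0$ already suffices.

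## 4 Proof of Theorems

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ and $d$. Since $R_L\ge r$, multiplying $\varepsilon$ by a constant (keeping $T\ge1$) changes $\Psi_L(\varepsilon)$ by a factor bounded uniformly in $L$. Summing the geometric series gives
$$\varepsilon^{-1-1/R_L}=\varepsilon^{-\max(1,1/r)}e^\tau.\tag{6}$$

Both bounds reduce to one optimization problem. For $1\le\omega'\le\omega$, let
$$w(\omega',\omega)=\omega'^{-s}\,\omega^{d/2}\,\big(1+\log(\omega/\omega')\big)^{-d/4}.$$
This will be the cost of covering the frequencies from $\omega'$ to $\omega$ with one width. A *ladder* is a sequence $1=\omega_0<\dots<\omega_J=\varepsilon^{-1/(2s)}$, and its cost is $\sum_jw(\omega_{j-1},\omega_j)$. Let $W_L(\varepsilon)$ be the infimum of the cost over ladders with $J\le L$. Similar grids, with a similar $\log\log$ threshold, occur in batched bandit problems [12].

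**Lemma 1.** *For $T\ge1$ and all $L$, $W_L(\varepsilon)^2\asymp\varepsilon\Psi_L(\varepsilon)$.*

*Proof.* Let $G(\Delta)=e^\Delta(1+\Delta/d)^{-d/2}$ for $\Delta\ge0$. Then $G(0)=1$, and $\log G$ is convex with derivative in $[\frac12,1]$. Put $t_j=d\log\omega_j$ and $\Delta_j=t_j-t_{j-1}$. The ladder rises from $t_0=0$ to the height $U=T/r$, and its $j$th step has squared cost
$$w_j^2=e^{t_j-rt_{j-1}}(1+\Delta_j/d)^{-d/2}=e^{(1-r)t_{j-1}}G(\Delta_j).\tag{7}$$

*Case $r=1$.* By convexity, $W_L=\min_{J\le L}J\sqrt{G(T/J)}$. Here $\tau=T/L$. The choice $J=\min(L,\lceil T\rceil)$ gives $W_L\lesssim\min(L,T)\sqrt{G(\tau)}$. Conversely, for every $J\le L$,
$$\frac{J\sqrt{G(T/J)}}{\sqrt{G(\tau)}}\ge Je^{(T/J-T/L)/4}\ge J+\frac T4\Big(1-\frac JL\Big)\ge\min(L,T/4).$$

*Case $r>1$.* We show that for any height $U>0$ the least cost is of order $\sqrt{G(\tau)}$, where $\tau=U/(1+r+\dots+r^{L-1})$. For a real $\alpha$, let $t_j^\alpha$ be the partial sums of the steps $r^{j-1}\tau+\alpha$. Then
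$$t_L^\alpha=U+L\alpha,\qquad t_j^\alpha-rt_{j-1}^\alpha=\tau+\alpha-(r-1)(j-1)\alpha.$$

For the upper bound, take $\alpha=1/(r-1)$. The steps exceed $\tau$, so $w_j^2\le e^{\alpha+1-j}G(\tau)$. Stop at the first point that reaches $U$ and lower it to $U$. The total cost is $O(\sqrt{G(\tau)})$.

For the lower bound, we may assume $\tau>d/2$, because $w_1\ge1$ for every ladder. Take $\alpha=-d/2$. The steps are positive and satisfy $1+\Delta_j/d\le r^{j-1}(1+\tau/d)$. As $\log r\le r-1$, each has squared cost at least $e^{-d/2}G(\tau)$.

Any ladder with $J\le L$ has $t_J=U\ge t_J^\alpha$. At the first $j\ge1$ with $t_j\ge t_j^\alpha$, we also have $t_{j-1}\le t_{j-1}^\alpha$. The last expression in (7) increases with $t_j$ and decreases with $t_{j-1}$. Hence this ladder has $w_j^2\ge e^{-d/2}G(\tau)$.

*Case $r<1$.* The reflection $u_k=T-rt_{J-k}$ is a bijection onto the ladders of height $T$. For $k=J-j+1$,
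$$t_j-rt_{j-1}=(1/r-1)T+u_k-u_{k-1}/r,\qquad u_k-u_{k-1}=r\Delta_j.$$
The previous case used only the form (7), so it applies with ratio $1/r$ and height $T$. It gives $W_L^2\asymp\varepsilon^{1-1/r}G(r^LT/R_L)$. By (6), this is the claim. **Q.E.D.**

### 4.1 Lower bound (Theorem 2)

Let $\chi$ be the convolution of the indicator of $[0,\frac14]$ with a smooth bump supported in $[\frac13,\frac5{12}]$, normalized so that $\int\chi=1$. It is smooth and supported in $[\frac13,\frac23]$, and $\int\chi(x)\cos(8\pi nx)dx=0$ for every nonzero integer $n$. For $\omega\in\mathbb D$, set $\psi_\omega(x)=\cos(8\pi\omega x_1)\prod_l\chi(x_l)$. Then
$$\|\psi_\omega\|\lesssim1,\qquad\langle f_*,\psi_\omega\rangle=\tfrac a2\,\omega^{-s}.\tag{8}$$

The *scale* of a node of width $h$ is the largest $b\in\{1,\frac12,\frac14,\dots\}$ with $b\le h$. Put $m=\lceil s+d/2\rceil$ and
$$\gamma(\omega,b)=b^{d/2}\big(e^{-\omega^2b^2}+\omega^{-m}\big).$$

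**Lemma 2.** *Every node $\phi$ of scale $b$ satisfies $|\langle\psi_\omega,\phi\rangle|\lesssim\gamma(\omega,b)\|\phi\|$ for all $\omega\in\mathbb D$.*

*Proof.* Let $\varphi(x)=e^{-(x-c)^2/h^2}$ with $c\in\mathbb R$, and let $\bar h=\min(h,1)\in[b,2b]$. We claim that for $\nu\ge0$,
$$\Big|\int\chi\varphi\,e^{i\nu x}dx\Big|\lesssim\bar h^{1/2}\big(e^{-\nu^2\bar h^2/16}+(1+\nu)^{-m}\big)\|\varphi\|_{L^2[0,1]}.\tag{9}$$
The lemma follows by using $\nu=8\pi\omega$ in the first coordinate and $\nu=0$ in the others.

Suppose $h\le1$ and $c\in[0,1]$. Then $\|\varphi\|_{L^2[0,1]}\gtrsim h^{1/2}$. The left side of (9) is at most a constant times $\int|\hat\chi(\nu-\xi)|\,he^{-h^2\xi^2/4}d\xi$. Splitting this integral at $|\xi|=\nu/2$ and using the rapid decay of $\hat\chi$ proves (9).

In the other cases, $m$ integrations by parts reduce (9) to
$$\sup_{[1/3,2/3]}|\varphi^{(k)}|\lesssim\bar h^{1/2}\|\varphi\|_{L^2[0,1]},\qquad0\le k\le m.\tag{10}$$
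If $h>1$ and $c\in[0,1]$, this holds because the derivatives are bounded and $\varphi\ge1/e$ on $[0,1]$.

By symmetry, it remains to treat $c<0$. Put $z=(1+|c|)/h^2$. The ratio $\varphi^{(k)}/\varphi$ is a polynomial of degree at most $k$ in $(x-c)/h^2$ and $1/h^2$, so it is $O((1+z)^k)$ on $[0,1]$. Since $\varphi$ decreases there, on $[\frac13,\frac23]$ we have
$$\varphi(x)\le\varphi(\tfrac13)\le e^{-z/12}\varphi(\tfrac16)\le\sqrt6\,e^{-z/12}\|\varphi\|_{L^2[0,1]}.$$
Finally, $(1+z)^ke^{-z/12}\lesssim(1+z)^{-1/4}\le\bar h^{1/2}$, which gives (10). **Q.E.D.**

The next lemma says that one scale cannot serve two distant frequencies cheaply.

**Lemma 3.** *For $1\le\omega'\le\omega$ and $0<b\le1$,*
$$\min\{\omega'^s\gamma(\omega',b),\ \omega^s\gamma(\omega,b)\}\lesssim1/w(\omega',\omega).$$

*Proof.* Let $\ell=1+\log(\omega/\omega')$, so that $1/w=\omega'^s\omega^{-d/2}\ell^{d/4}$. If $\omega^2b^2\le2s\ell$, the first term is at most $2\omega'^sb^{d/2}\lesssim1/w$. Otherwise,
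$$(\omega b)^{d/2}e^{-\omega^2b^2}\lesssim e^{-\omega^2b^2/2}\le(\omega'/\omega)^s.$$
The second term is then $O(\omega'^s\omega^{-d/2}+\omega^{s-m})=O(1/w)$. **Q.E.D.**

Now take an $L$-width network with $\mathcal E_{f_*}(\theta)\le\varepsilon$. Let $B$ be its set of scales, so $|B|\le L$. Let $V_b$ be the sum of $q|\theta_i|\|\phi_i\|$ over the nodes of scale $b$. By (3) and the Cauchy–Schwarz inequality,
$$\Big(\sum_{b\in B}V_b\Big)^2\le\frac qp\,M\varepsilon.\tag{11}$$

Put $\Omega=(C_0\varepsilon)^{-1/(2s)}$, with $C_0$ so large that $\|\psi_\omega\|\sqrt\varepsilon\le\frac a4\omega^{-s}$ whenever $\omega\le\Omega$. Take $\varepsilon_0$ so small that $C_0\varepsilon_0\le1/e$. Since $\|f_*-q\phi^\top\theta\|\le\sqrt\varepsilon$, Equation (8) and Lemma 2 give
$$\omega^s\sum_{b\in B}V_b\,\gamma(\omega,b)\gtrsim1\qquad(\omega\in\mathbb D,\ \omega\le\Omega).\tag{12}$$

To select one term of this sum without losing a factor $L$, we use a frequency envelope in the sense of Tao [18]:
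$$\tilde V_b=\sum_{b'\in B}V_{b'}\min(b/b',\,b'/b)^{d/2}.$$
The scales are distinct powers of two, so $\sum_B\tilde V_b\lesssim\sum_BV_b$. Split $\sum_{b'}V_{b'}\gamma(\omega,b')$ into three parts, ignoring any that is empty.

- The terms containing $\omega^{-m}$ sum to $\tilde V_b\,b^{d/2}\omega^{-m}$, where $b=\max B$.
- The exponential terms with $b'\le1/\omega$ sum to at most $\tilde V_b\,b^{d/2}\le e\,\tilde V_b\gamma(\omega,b)$, where $b$ is the largest such scale.
- The exponential terms with $b'>1/\omega$ sum to $O(\tilde V_b\gamma(\omega,b))$, where $b$ is the smallest such scale. This uses $z'^de^{-z'^2}\lesssim z^de^{-z^2}$ for $1\le z\le z'$.

By (12), each $\omega\in\mathbb D\cap[1,\Omega]$ can therefore be assigned a scale $b\in B$ with
$$\tilde V_b\,\omega^s\gamma(\omega,b)\gtrsim1.\tag{13}$$

We build a ladder from this assignment, starting at $\omega_0=1$. Given a dyadic $\omega_{j-1}<\Omega$, let $b_j$ be its assigned scale and let $\omega_j^-$ be the largest frequency assigned to $b_j$. Set $\omega_j=\min(2\omega_j^-,\Omega)$, and stop on reaching $\Omega$. No scale is used twice, so there are at most $L$ steps.

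Inequality (13) holds for $b_j$ at both $\omega_{j-1}$ and $\omega_j^-$. Hence Lemma 3 gives
$$\tilde V_{b_j}\gtrsim w(\omega_{j-1},\omega_j^-)\ge2^{-d/2}w(\omega_{j-1},\omega_j).$$
Summing over $j$ yields $\sum_BV_b\gtrsim W_L(C_0\varepsilon)$. By (11) and Lemma 1, $qM\varepsilon/p\gtrsim\varepsilon\Psi_L(\varepsilon)$. This proves Theorem 2. **Q.E.D.**

### 4.2 Matching construction (Theorem 3 and Corollary 1)

Take any ladder, with step costs $w_j$ and total cost $W$. Define
$$\ell_j=1+\log\frac{\omega_j}{\omega_{j-1}},\qquad h_j=\frac{\sqrt{2s\ell_j}}{\omega_j},\qquad n_j=\Big\lceil\frac{Ww_j}{q\varepsilon}\Big\rceil.\tag{14}$$
Group $j$ consists of $n_j$ nodes of width $h_j$. Their centers are $c_i=u_i+h_jz_i/2$, where $u_i$ is uniform on $X$, $z_i$ is standard normal in $\mathbb R^d$, and all are independent.

The analysis uses Maurey's sampling argument [14]. That argument was applied to Gaussian networks in [5] and related to dropout in [21].

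**Lemma 4.** *This network has $M\le2W^2/(q\varepsilon)$ nodes, and $E\min_\theta\mathcal E_f(\theta)\lesssim\varepsilon$ for every $f\in\mathcal F_s$.*

*Proof.* By (7), $Ww_j\ge w_j^2\ge\omega_{j-1}^{-2s}\ge\varepsilon$. So rounding at most doubles each count in (14), which proves the bound on $M$.

Let $F$ extend $f$ as in (1). Let $F_1$ be its part with frequencies $|\xi|<\omega_1$, and for $j\ge2$ let $F_j$ be its part with $\omega_{j-1}\le|\xi|<\omega_j$. Then $\|F_j\|_2\le\omega_{j-1}^{-s}$ and $\|F-\sum_jF_j\|_2^2\le\varepsilon$.

Define $g_j$ by $\hat g_j=e^{h_j^2|\xi|^2/4}\hat F_j$. Writing $\phi_c$ for the node of width $h_j$ and center $c$, we have
$$F_j=(\pi h_j^2)^{-d/2}\int g_j(c)\,\phi_c\,dc.$$
Split the spectrum at $|\xi|=\omega_j/\sqrt{\ell_j}$ and apply (1) to the outer part. Since $\ell_j\le e^{\ell_j}$,
$$\|g_j\|_2\le e^{s/2}\omega_{j-1}^{-s}+e^{s\ell_j/2}\ell_j^{s/2}\omega_j^{-s}\le2e^s\omega_{j-1}^{-s}.$$

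The centers in group $j$ have density $\varrho_j(c)=(\pi h_j^2/2)^{-d/2}\|\phi_c\|^2$. Choose their weights by
$$q\theta_i=\frac{g_j(c_i)}{(\pi h_j^2)^{d/2}\,n_j\,\varrho_j(c_i)}.$$
The functions $q\theta_i\phi_i$ are independent, and their sum over group $j$ has mean $F_j$ on $X$. Moreover,
$$E\sum_{i\in\text{group }j}\|q\theta_i\phi_i\|^2=\frac{\|g_j\|_2^2}{n_j(2\pi h_j^2)^{d/2}}\lesssim\frac{w_j^2}{n_j}\le q\varepsilon\,\frac{w_j}W.$$
Bounding each variance by the second moment in (3) gives
$$E\,\mathcal E_f(\theta)\le\varepsilon+\Big(1+\frac pq\Big)E\sum_i\|q\theta_i\phi_i\|^2\lesssim\varepsilon.$$
**Q.E.D.**

Apply Lemma 4 with a small constant multiple of $\varepsilon$, and with a ladder whose cost is at most twice the infimum. Lemma 1 then gives Theorem 3.

For Corollary 1, let constants depend also on $p$. Theorems 2 and 3 give $M_L\asymp\Psi_L$. By (6),
$$\Psi_L\asymp\begin{cases}\varepsilon^{-\max(1,1/r)}\,e^\tau(1+\tau)^{-d/2},&r\ne1,\\ \varepsilon^{-1}T^2\,e^\tau(1+\tau)^{-d/2-2},&r=1.\end{cases}$$
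The factor involving $\tau$ is bounded away from zero, is bounded for $\tau\le1$, and tends to infinity with $\tau$. Since $\tau\to0$ as $L\to\infty$, this gives the order of $M_\infty$.

It also shows that $M_L\le\Lambda M_\infty$ holds when $\tau\le1$, and fails when $\tau$ exceeds a constant depending on $\Lambda$. Finally, $\tau\asymp Te^{-L|\log r|}$ for $r\ne1$, while $\tau=T/L$ for $r=1$. The values of $L^*$ follow. **Q.E.D.**

### 4.3 Fault injection training (Theorem 4)

Constants may now depend on $s,d,L,p,S_e$, and $\varepsilon$ is small. Put $\Omega=\varepsilon^{-1/(2s)}$, so that $\Omega^d=\varepsilon^{-1/r}$. Use the network of Lemma 4 with the ladder $\omega_j=\Omega^{R_j/R_L}$, where $R_0=0$. Then $\ell_j\asymp T$ and $w_j^2\asymp\varepsilon^{-1/R_L}T^{-d/2}$. Consequently,
$$M\lesssim\Psi_L(\varepsilon)\le\varepsilon^{-C},\qquad \sqrt T/\Omega\lesssim h_j\le\varepsilon^{c}.\tag{15}$$

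Let $\mathcal G$ be the event that $|z_i|\le C_1\sqrt T$ for all $i$. For large $C_1$, a union bound gives $P(\mathcal G)\ge1-\varepsilon$. On $\mathcal G$, all centers lie within distance $\frac12$ of $X$. Also $\|\phi_i\|\ge\varepsilon^{C_2}$ on $\mathcal G$, because $\phi_i\ge e^{-(1+|z_i|/2)^2}$ within one width of $u_i$.

Let $\Gamma=(\langle\phi_i,\phi_k\rangle)_{i,k}$ and $\Sigma=E_xA(x)=q^2\Gamma+pq\,\mathrm{diag}\,\Gamma$.

**Lemma 5.** *On $\mathcal G$:*

*(i) $D:=q^2\,\mathrm{tr}(\Sigma^{-1}\Gamma)\lesssim\Omega^d$.*

*(ii) $A(x)\preceq K\Sigma$ for all $x\in X$, with a deterministic $K\asymp\varepsilon^{-1/2}\Omega^d$.*

*Proof.* (i) Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the Gram matrix of the functions $\bar\phi_i=\phi_i/\|\phi_i\|$. For any subspace $\mathcal P\subset L^2(X)$ of dimension $n$, Ky Fan's principle gives
$$D=\sum_k\frac{\sigma_k}{\sigma_k+p/q}\le n+\frac qp\sum_{k>n}\sigma_k\le n+\frac qp\sum_i\mathrm{dist}(\bar\phi_i,\mathcal P)^2.$$
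Take for $\mathcal P$ the trigonometric polynomials of period 3 with frequencies $|\xi|\le C_3\Omega$.

A node of width $h$ differs on $X$ from its 3-periodization by $O(e^{-1/h^2})$. The Fourier coefficients of the periodization have modulus $3^{-d}(\pi h^2)^{d/2}e^{-h^2|\xi|^2/4}$. Those with $|\xi|>C_3\Omega$ sum to $O(e^{-C_3^2h^2\Omega^2/8})$. By (15), both errors are smaller than any prescribed power of $\varepsilon$ once $C_3$ is a large enough constant. Since $M$ and $1/\|\phi_i\|$ are polynomially bounded in $1/\varepsilon$, the sum of squared distances is then at most one. As $n\lesssim\Omega^d$, (i) follows.

(ii) Let $g=\phi^\top\alpha$ with $\alpha^\top\Sigma\alpha=1$. Then $\|g\|\lesssim1$ and $\sum_i|\alpha_i|\le\varepsilon^{-C_4}$. For the fixed integer $n=\lceil2dC_4\rceil$, the derivatives of $g$ of order $n$ are $O(\Omega^n\varepsilon^{-C_4})$.

Each $x\in X$ lies in a subcube of $X$ of side $\eta=\varepsilon^{1/(2d)}/\Omega$. On this subcube, $g$ is within $O(1)$ of its Taylor polynomial of degree $n-1$. Equivalence of norms on polynomials of that degree gives
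$$g(x)^2\lesssim\eta^{-d}\|g\|^2+1\lesssim\eta^{-d}.$$
Thus $\phi(x)\phi(x)^\top\preceq C\eta^{-d}\Sigma$. The diagonal entries give $\phi_i(x)^2\lesssim\eta^{-d}\|\phi_i\|^2$. These bounds control the two terms of $A(x)$, and $\eta^{-d}=\varepsilon^{-1/2}\Omega^d$. **Q.E.D.**

Let $N\ge\Omega^d/\varepsilon$, and fix nodes for which $\mathcal G$ holds. The matrix Chernoff bound [19] concerns $N$ independent positive semidefinite $M\times M$ matrices, each with mean $I$ and norm at most $K$. It states that their average has least eigenvalue below $\frac12$ with probability at most $Me^{-N/(8K)}$. Apply it to $\Sigma^{-1/2}A(x_k)\Sigma^{-1/2}$. Since $N/K\gtrsim\varepsilon^{-1/2}$, we have $\hat\Sigma\succeq\Sigma/2$ except with probability at most $\varepsilon$.

Let $\theta_\lambda$ minimize $\mathcal E_f(\theta)+\lambda|\theta|^2$, and let $\mathcal E_0$ be the minimum. The assumption on $\lambda$ gives $\lambda|\theta|^2\le\mathcal E_f(\theta)/(pq)$. By Lemma 4, the mean of $\mathcal E_0$ over the nodes is therefore $O(\varepsilon)$. Define
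$$v_k=qy_k\phi(x_k)-A(x_k)\theta_\lambda,\qquad\bar v=\frac1N\sum_kv_k-\lambda\theta_\lambda.$$
The normal equations give $E_{\mathcal D}\bar v=0$ and $\bar v=(\hat\Sigma+\lambda I)(\theta^*-\theta_\lambda)$. Whenever $\hat\Sigma\succeq\Sigma/2$, it follows that
$$\mathcal E_f(\theta^*)\le\mathcal E_0+(\theta^*-\theta_\lambda)^\top(\Sigma+\lambda I)(\theta^*-\theta_\lambda)\le\mathcal E_0+4\,\bar v^\top\Sigma^{-1}\bar v.\tag{16}$$

Write $v_k=qe_k\phi(x_k)+\zeta(x_k)$, where $\zeta=E_\beta[(f-\tilde\phi^\top\theta_\lambda)\tilde\phi]$. For every vector $\alpha$, the Cauchy–Schwarz inequality gives, pointwise on $X$,
$$(\alpha^\top\zeta)^2\le\alpha^\top A\alpha\;E_\beta(f-\tilde\phi^\top\theta_\lambda)^2.$$
Hence $\zeta^\top\Sigma^{-1}\zeta\le K\,E_\beta(f-\tilde\phi^\top\theta_\lambda)^2$ by Lemma 5(ii). The $v_k$ are independent, and $e_k$ is centered and independent of $x_k$. Therefore
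$$E_{\mathcal D}\,\bar v^\top\Sigma^{-1}\bar v\le\frac{S_eD+K\mathcal E_0}N\lesssim\varepsilon+\mathcal E_0.$$

So the right side of (16), restricted to $\mathcal G$, has expectation $O(\varepsilon)$ over the nodes and the data. By Markov's inequality, $\mathcal E_f(\theta^*)\lesssim\varepsilon/\delta$ with probability at least $1-2\varepsilon-\delta/2$. Replacing $\varepsilon$ by a small constant multiple of $\delta\varepsilon$ proves Theorem 4. **Q.E.D.**

## 5 Conclusions

For a fixed fault rate, the number of nodes required by a fault tolerant Gaussian RBF network on $\mathcal F_s$ has been determined, up to constants, for every number of widths. With the common width used in [17], its order is $\varepsilon^{-1-d/(2s)}\log^{-d/2}(1/\varepsilon)$. Fault injection training attains this order, and neither weight decay nor any other training rule can improve it.

Each additional width lowers the exponent. For $s\ne d/2$, the full gain is reached with a doubly logarithmic number of widths. When $s<d/2$, the faulty network then achieves the classical fault-free rate.

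The upper and lower bounds differ by a factor of order $1/p$, so the regime in which $p$ tends to zero with $\varepsilon$ remains open. The construction also uses knowledge of $s$. Choosing the widths from the data, and allowing anisotropic nodes, are natural next questions.
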